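# A Sharp Stability Threshold for Stochastic Model Predictive Control with a First Step Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust invariance constraint on the first predicted step keeps Stochastic Model Predictive Control feasible when the later steps are tightened by less than the worst case. We ask how far the tightening can be relaxed before stability is lost. The setting is that of Lorenzen, Dabbene, Tempo and Allgöwer: a linear system with bounded i.i.d. disturbances, LQ-optimal terminal ingredients with a margin, and a polytopic feasible region. Let $\beta$ be the largest relative relaxation of a constraint, and let $\kappa$ be the size of the set of allowed nominal successors in units of the disturbance range. If $\beta\kappa\le1$, the terminal set is reached almost surely. For any bounds on $\beta\le 1$ and $\kappa$ with a larger product, there is a planar system whose closed loop is trapped away from the terminal set, for all disturbances and all horizons of at least two. In particular, the stability theorem stated for this scheme needs a further hypothesis. For each fixed plant, sufficiently small relaxations are stabilizing. If scalar disturbances and unbounded feasible regions are admitted, stability is undecidable.

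## I. Introduction

Stochastic Model Predictive Control (SMPC) aims to avoid planning for long runs of worst-case disturbances. Its main difficulty is that such runs still occur and can make the online problem infeasible.

For bounded disturbances, two remedies are common; see [6] for a comparison with other frameworks. The first treats all but one prediction step robustly [3], following Robust MPC [2]. The shifted previous solution then stays feasible, which also gives stability. The second restricts only the successor state to a robust control invariant set [4]. This is less restrictive, but gives no stability guarantee.

Lorenzen, Dabbene, Tempo and Allgöwer [1] combine the two. They add a first step constraint to a relaxed tightening with terminal cost and terminal set. A parameter $\epsilon_f$ is meant to bound the probability that the shifted solution is infeasible. Their Theorem 2 asserts stability in probability on the whole feasible region, so that relaxation would cost only convergence time. However, the probability bound is derived for the problem without the first step constraint and applied to the problem with it. This leads to our question: *how far can the robust tightening be relaxed before the closed loop stops converging?*

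Later work does not settle this. The related scheme in [5] takes a bound on the infeasibility probability as a hypothesis. The convergence theory in [7] assumes input-to-state stability of the closed loop. Safety constraints are known to create spurious equilibria in controllers based on barrier functions [8], but these have no predictive terminal conditions. Stability of linear MPC has recently been shown to be undecidable [9], for controllers without stabilizing terminal ingredients. Meanwhile, first step constraints remain in use, for example in data-driven control [10].

The main contribution of this paper is an exact worst-case answer under the assumptions of [1]. We introduce two numbers $\beta$ and $\kappa$ that can be computed offline. The unmodified algorithm is stabilizing whenever $\beta\kappa\le1$ (Theorem 1), and no weaker upper bounds on these two numbers suffice (Theorem 2). The counterexamples exist for every $\epsilon_f\in(0,1)$ and disprove Theorem 2 and Corollary 2 of [1] as stated. The results of [1] on recursive feasibility and constraint satisfaction are unaffected.

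Two further results complete the picture. For a fixed plant, all sufficiently small $\epsilon_f$ give entry into the terminal set in bounded time (Theorem 3 and Corollary 2). If the feasible region may be unbounded, no algorithm decides stability, although all terminal ingredients are present (Theorem 4).

Section II recalls the scheme. Section III compares the tightenings and introduces a scaled candidate solution. Section IV contains the stability results, Section V a design rule and an explicit example, and Section VI the conclusions.

*Notation.* $[x]_j$ is the $j$-th entry or row, $\|x\|_S^2=x^\top Sx$, and $\mathbb B$ is the open unit ball. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $\mathbb W-\mathbb W=\{w-w'\mid w,w'\in\mathbb W\}$. For a row vector $f$, $\sigma_{\mathbb W}(f)=\max_{w\in\mathbb W}fw$. We write $\square(a,b)=[-a,a]\times[-b,b]$. Polytopes are bounded. Results of [1] are numbered as in its arXiv version.

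## II. Problem Setup

### A. System, Constraints, and Cost

Consider
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m.$$

**Assumption 1 (Disturbance).** The $w_k$ are i.i.d. with zero mean. Their support $\mathbb W$ is compact and convex.

The constraints are $Gu_k\le g$ and
$$\mathbb P\{[H]_jx_{k+1}\le[h]_j\mid x_k\}\ge1-[\varepsilon]_j,\qquad[\varepsilon]_j\in[0,1).$$
The latter are equivalent to $H(Ax_k+Bu_k)\le\eta_1$, where $[h-\eta_1]_j$ is the $(1-[\varepsilon]_j)$-quantile of $[H]_jB_ww$.

The stage cost is $\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Throughout, $K$ is the LQ-optimal gain, $P$ is the stabilizing Riccati solution, $A_{cl}=A+BK$, and $S=R+B^\top PB$. Thus
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2.\tag{1}$$

Let $E_l=\bigoplus_{j=0}^{l-1}A_{cl}^jB_w\mathbb W$, with $E_0=\{0\}$. The closure $\mathbb X_\infty$ of $\bigcup_lE_l$ is the minimal robust positively invariant set. The terminal set $\mathbb X_f=\{x\mid H_fx\le h_f\}$ is a polytope with
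$$A_{cl}\mathbb X_f\oplus B_w\mathbb W\subseteq\mathbb X_f\subseteq\{x\mid HA_{cl}x\le\eta_1,\ GKx\le g\}.\tag{2}$$

### B. Receding Horizon Problem with a First Step Constraint

Given a state $x$ and corrections $\mathbf c=(c_0,\dots,c_{T-1})$, the nominal prediction is
$$z_0=x,\qquad v_l=Kz_l+c_l,\qquad z_{l+1}=Az_l+Bv_l.$$
It is subject to
$$Hz_l\le\eta_l\ \ (1\le l\le T),\qquad Gv_l\le\mu_l\ \ (0\le l<T),\qquad H_fz_T\le\eta_f,\tag{3}$$
with $\eta_1$ as above and $\mu_0=g$. We collect all right-hand sides in a vector $\theta$ and write $\mathbb F(\theta)$ for the set of pairs $(x,\mathbf c)$ satisfying (3). The left-hand sides are linear in $(x,\mathbf c)$.

Let $C_T$ be the set of pairs $(x,v_0)$ arising from $\mathbb F(\theta)$. Call a set $C$ *robust control invariant* if every $x\in C$ admits $u$ with $(x,u)\in C_T$ and $Ax+Bu\in C\ominus B_w\mathbb W$. Let $C^\infty$ be the largest such set. It is contained in every member of the decreasing sequence
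$$C^0=\operatorname{Proj}_xC_T,\qquad C^{i+1}=\{x\mid\exists u:\ (x,u)\in C_T,\ Ax+Bu\in C^i\ominus B_w\mathbb W\}.\tag{4}$$
(In [1] this recursion is printed with $A_{cl}x+Bu$. Since $u$ is the applied input, recursive feasibility requires $Ax+Bu$.)

The controller of [1] solves
$$V(x)=\min_{\mathbf c}\ \sum_{l=0}^{T-1}\|c_l\|_S^2\quad\text{s.t.}\quad(x,\mathbf c)\in\mathbb F(\theta),\quad z_1\in C^\infty\ominus B_w\mathbb W,\tag{5}$$
and applies $u=Kx+c_0^*(x)$. By (1), this objective differs from the expected finite horizon cost only by terms independent of $\mathbf c$. Problem (5) is feasible exactly on $C^\infty$, and the closed loop never leaves this set.

**Assumption 2 (as in [1]).**

- (a) $\mathbb X_\infty\oplus\lambda\mathbb B\subseteq\mathbb X_f$ for some $\lambda>0$.
- (b) $C^\infty$ is a polytope.

**Definition 1.** The scheme is *stabilizing* if $\mathbb X_\infty$ is stable in probability and $\operatorname{dist}(x_k,\mathbb X_\infty)\to0$ almost surely for every $x_0\in C^\infty$.

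This is the property asserted in [1, Theorem 2].

We use one standard fact [11]. Suppose a parameter enters a strictly convex quadratic program only through the right-hand sides of its linear constraints, and does so affinely. Then the minimizer is continuous and piecewise affine, hence Lipschitz, on the polyhedron of feasible parameters.

## III. Constraint Tightening and Candidate Solutions

This section describes the choices of $\theta$ and identifies a candidate solution that respects the first step constraint.

### A. Constraint Tightening

Each row of (3) has a prediction step $l$ and data $(f,b,\epsilon)$. These are $([H]_j,[h]_j,[\varepsilon]_j)$ for state rows, $([GK]_j,[g]_j,\epsilon_u)$ for input rows, and $([H_f]_j,[h_f]_j,\epsilon_f)$ with $l=T$ for terminal rows. Here $\epsilon_u,\epsilon_f\in[0,1)$ are design parameters. Put $i_0=1$ for state rows and $i_0=0$ otherwise.

Let $q_l$ be the least $q$ with
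$$\mathbb P\Big\{\sum_{j<l}fA_{cl}^jB_ww_j\le q\Big\}\ge1-\epsilon.$$
Let $\mathbb W_f\subseteq\mathbb W$ be a closed convex set of probability at least $1-\epsilon_f$. Abbreviate $s_j=\sigma_{\mathbb W}(fA_{cl}^jB_w)$ and $s_j^f=\sigma_{\mathbb W_f}(fA_{cl}^jB_w)$. The *robust* tightening [3] and the *direct* and *refined* tightenings [1, Sections III-A and III-C] are, row by row,
$$\theta^0=b-q_{i_0}-\sum_{j=i_0}^{l-1}s_j,\qquad\theta^{\rm dir}=b-q_l,\qquad\theta^{\rm ref}=\min_{i_0\le i\le l}\Big\{b-q_i-\sum_{j=i}^{l-1}s_j^f\Big\}.$$

For input rows, [1] defines the refined tightening by analogy. We include $i=0$, which is needed for the shifted solution to meet $Gv_0\le g$. The instability shown below also holds without this term.

Call $\theta$ *admissible* if $\theta\ge\theta^0$ and its blocks $\eta_1$ and $\mu_0$ equal those of $\theta^0$.

**Proposition 1.** We have $0\le\theta^0\le\theta^{\rm ref}\le\theta^{\rm dir}$, all three are admissible, and
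$$\theta^{\rm ref}-\theta^0\le\sum_{j=i_0}^{l-1}(s_j-s_j^f).\tag{6}$$
If $\epsilon_u\ge\epsilon_f$, then input and terminal rows with $l\ge1$ satisfy
$$\theta^{\rm ref}\ge b-s_0^f-\sum_{j=1}^{l-1}s_j.\tag{7}$$

*Proof.* Nonnegativity follows from $E_l\subseteq\mathbb X_f$ and (2). Bounding summands by their maxima gives $q_i\le q_{i'}+\sum_{j=i'}^{i-1}s_j$ for $i'\le i$. With $i'=i_0$ and $s_j^f\le s_j$, this yields $\theta^0\le\theta^{\rm ref}$. The terms $i=l$ and $i=i_0$ of the minimum give $\theta^{\rm ref}\le\theta^{\rm dir}$ and (6). All three tightenings agree when $l=i_0$. For (7), use $i'=1$ and $q_1\le s_0^f$ when $i\ge1$; the term $i=0$ is immediate. ∎

### B. Feasibility of the Shifted Candidate

Write $\mathbf c^+=(c_1,\dots,c_{T-1},0)$ for the shifted candidate. Parts (a) and (b) of the next lemma are the classical argument of [2], [3].

**Lemma 1.**

- (a) If $x\in\mathbb X_f$, then $(x,0)\in\mathbb F(\theta^0)$.
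- (b) If $(x,\mathbf c)\in\mathbb F(\theta^0)$ and $w\in\mathbb W$, then $(z_1+B_ww,\mathbf c^+)\in\mathbb F(\theta^0)$.
- (c) For admissible $\theta$, every element of $\mathbb F(\theta^0)$ is feasible in (5).

*Proof.* Suppose $z_l\oplus E_l\subseteq\mathbb X_f$ and $c_l=0$. Then (2) gives the robust input constraint at step $l$, the robust state constraint at step $l+1$, and $z_{l+1}\oplus E_{l+1}\subseteq\mathbb X_f$. Induction proves (a).

In (b), the new predictions are $z_l'=z_{l+1}+A_{cl}^lB_ww$ for $l<T$, and $v_l'=v_{l+1}+KA_{cl}^lB_ww$ for $l<T-1$. They satisfy their constraints, because the robust bound at step $l$ exceeds the one at step $l+1$ by $s_l$. Moreover, $z_{T-1}'\oplus E_{T-1}\subseteq z_T\oplus E_T\subseteq\mathbb X_f$, so the first paragraph gives the remaining constraints.

By (b) and $\mathbb F(\theta^0)\subseteq\mathbb F(\theta)$, the projection of $\mathbb F(\theta^0)$ onto the states is robust control invariant. It therefore lies in $C^\infty$, and a second use of (b) gives (c). ∎

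Consequently, the controller equals $u=Kx$ on $\mathbb X_f$. Trajectories starting there remain there and satisfy
$$\operatorname{dist}(x_k,\mathbb X_\infty)\le\|A_{cl}^k\|\operatorname{dist}(x_0,\mathbb X_\infty).$$
Under Assumption 2(a), the scheme is thus stabilizing if and only if the entry time
$$\tau=\inf\{k\mid x_k\in\mathbb X_f\}$$
is almost surely finite for every $x_0\in C^\infty$.

**Remark 1.** Proposition 3 of [1] concerns membership of the shifted candidate in $\mathbb F(\theta^{\rm ref})$. Lemma 3 of [1] needs the candidate to satisfy the first step constraint as well. This is a condition on $z_2+A_{cl}B_ww$, which (5) does not impose.

### C. Feasibility of a Scaled Candidate

Problem (5) confines the nominal successor to
$$\mathbb Z_*=\{z\mid Hz\le\eta_1\}\cap(C^\infty\ominus B_w\mathbb W).$$

**Definition 2 (Relaxation and Size).** For admissible $\theta$, let
$$\beta=\min\{t\in[0,1]\mid(1-t)\theta\le\theta^0\},\qquad\kappa=\inf\{t\ge0\mid\mathbb Z_*\subseteq t\,B_w(\mathbb W-\mathbb W)\}.$$
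We set $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

Thus $\beta$ is the largest ratio $[\theta-\theta^0]_j/[\theta]_j$ over rows with $[\theta]_j>0$. Neither number depends on the coordinates or on the scaling of the rows. Scaling of feasible sets is a standard device in set-theoretic control, see e.g. [12]. Here we let the disturbance make up for the change of state caused by scaling.

**Lemma 2 (Scaled Candidate).** Let $\theta$ be admissible, and let $\mathbf c$ solve (5) at $x$, with nominal successor $z_1$. If $w\in\mathbb W$ satisfies
$$B_ww+\beta z_1\in B_w\mathbb W,\tag{8}$$
then $(1-\beta)\mathbf c^+$ is feasible in (5) at $x^+=z_1+B_ww$. In particular,
$$V(x^+)\le V(x)-\|c_0^*(x)\|_S^2.\tag{9}$$

*Proof.* By linearity, $(1-\beta)(x,\mathbf c)\in\mathbb F(\theta^0)$. Choose $w'\in\mathbb W$ with $B_ww'=B_ww+\beta z_1$. Then $(1-\beta)z_1+B_ww'=x^+$, so Lemma 1(b) gives $(x^+,(1-\beta)\mathbf c^+)\in\mathbb F(\theta^0)$. This pair is feasible by Lemma 1(c). Its cost is $(1-\beta)^2(V(x)-\|c_0\|_S^2)$. ∎

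## IV. Stability Properties of the SMPC Scheme

We first prove the threshold and its sharpness. We then fix the plant and let the relaxation vanish, and finally discuss exact tests.

### A. Stability Below the Threshold

**Theorem 1 (Stability).** Let Assumptions 1 and 2 hold, let $\theta$ be admissible, and suppose $\beta\kappa\le1$. Then there are $N\in\mathbb N$ and $p>0$ such that
$$\mathbb P\{\tau>jN\}\le(1-p)^j\qquad\text{for all }x_0\in C^\infty,\ j\ge1.$$
The scheme is stabilizing, and
$$\lim_{t\to\infty}\frac1t\sum_{k<t}\mathbb E\{\|x_k\|_Q^2+\|u_k\|_R^2\}=\mathbb E\|B_ww\|_P^2.$$

As in [1] and [7], the proof waits for a run of favorable disturbances. The next lemma bounds the length of the run, using the state decomposition of [1], [2].

**Lemma 3.** Under Assumptions 1 and 2, there is $N\ge1$ with the following property. If a closed-loop trajectory satisfies (9) in each of its first $N$ transitions, then $\operatorname{dist}(x_k,\mathbb X_\infty)<\lambda/2$ for some $k\le N$.

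*Proof.* Let $\zeta_0=x_0$ and $\zeta_{k+1}=A_{cl}\zeta_k+Bc_0^*(x_k)$. Then $x_k-\zeta_k\in E_k\subseteq\mathbb X_\infty$. Summing (9) gives
$$\sum_{k<N}\|c_0^*(x_k)\|_S^2\le\max_{C^\infty}V<\infty.$$
Since $A_{cl}$ is Schur and $C^\infty$ is bounded, $\sum_{k\le N}\|\zeta_k\|^2\le\Gamma$ for a constant $\Gamma$ independent of $N$ and of the trajectory. Take $N>4\Gamma/\lambda^2$. ∎

*Proof (Theorem 1).* The hypothesis means $\beta\mathbb Z_*\subseteq B_w(\mathbb W-\mathbb W)$. Hence, at every $x\in C^\infty$, some $w\in\mathbb W$ satisfies (8). By Lemmas 2 and 3, each $x_0\in C^\infty$ admits a disturbance sequence that brings the closed loop into the open set $\mathbb X_\infty\oplus\lambda\mathbb B$ within $N$ steps.

The control law is continuous. The same therefore holds for all initial states in a relative neighborhood of $x_0$ and all disturbance sequences in a neighborhood of the chosen one. The latter neighborhood has positive probability, because $\mathbb W$ is the support. A finite subcover of $C^\infty$ gives $p>0$ with $\mathbb P\{\tau\le N\}\ge p$ for all $x_0$. The Markov property yields the tail bound, so the scheme is stabilizing.

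By (1), the expected stage cost at time $k$ equals
$$\mathbb E\|x_k\|_P^2-\mathbb E\|x_{k+1}\|_P^2+\mathbb E\|B_ww\|_P^2+\mathbb E\|c_0^*(x_k)\|_S^2.$$
The first two terms telescope. The last is summable, since $c_0^*$ is bounded and vanishes on $\mathbb X_f$. ∎

### B. Sharpness of the Threshold

**Theorem 2 (Sharpness).** Fix a distribution on $\mathbb W=[-1,1]^2$ that satisfies Assumption 1 and has a density. Fix levels $\varepsilon\in[0,1)$ and $0<\epsilon_f\le\epsilon_u<1$. Let $\bar\beta\in(0,1]$ and $\bar\kappa<\infty$ satisfy $\bar\beta\bar\kappa>1$.

There are a system with $n=m=2$ and invertible $A,B,B_w$, weights $Q,R\succ0$, constraints, and sets $\mathbb X_f,\mathbb W_f$ such that the following hold for every $T\ge2$.

1. For every admissible $\theta\ge\theta^{\rm ref}$, in particular for $\theta^{\rm ref}$ and $\theta^{\rm dir}$, Assumption 2 holds and $\kappa=\bar\kappa$.
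2. For each such $\theta$, there is a rectangle $\mathbb S\subseteq C^\infty\setminus\mathbb X_f$ with nonempty interior that the closed loop never leaves, whatever the disturbances. The shifted candidate is infeasible after every transition in $\mathbb S$.
3. For $\theta=\theta^{\rm ref}$, we have $\beta\le\bar\beta$.

The mechanism is as follows. The second coordinate is a buffer through which the LQ controller disposes of the first. The first step constraint reserves most of the buffer for a worst-case disturbance, while the relaxed constraints promise room in it one step later. The optimizer therefore postpones the disposal, and does so again at every sampling time.

*Construction.* Put $L=2\bar\kappa$, so that $L>2$ and $2/L<\bar\beta$. Choose $0<t<\min\{1,L-2\}$ with
$$\frac{2+2t}{L+t}<\bar\beta,\tag{10}$$
and set $d=L-1-t>1$ and $\gamma=2+2t$. Choose $\omega\in(0,1)$ such that $\mathbb W_f=\square(1,\omega)$ has probability at least $1-\epsilon_f$. With $M=\gamma/(1-\omega)$ and $B_w=\operatorname{diag}(1,M)$,
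$$B_w\mathbb W=\square(1,M),\qquad B_w\mathbb W_f=\square(1,M-\gamma).$$

Three more parameters are chosen in this order: $r>0$ small, then $\alpha>0$ small, then $\bar u$ large. With $a=r+1/r$, let $B=I$ and
$$A=\begin{bmatrix}a&-r^{-2}-2\alpha a/r\\0&1/r\end{bmatrix},\qquad A_{cl}=\begin{bmatrix}0&-\alpha\\1&0\end{bmatrix},\qquad P=\begin{bmatrix}2&r\\r&1\end{bmatrix}.$$

**Lemma 4 (Weights).** Let $r<1/2$. For small $\alpha$ there are $Q,R\succ0$ for which $K=A_{cl}-A$ is LQ-optimal with Riccati solution $P$. As $\alpha\to0$,
$$Q\to\begin{bmatrix}1-r^2&r\\r&1\end{bmatrix},\qquad s:=\frac{S_{12}}{S_{11}}\to\frac a3.$$

*Proof.* Multiplication shows that
$$Y:=A^\top PA_{cl}=\begin{bmatrix}1+r^2&-2\alpha a\\-2\alpha a&\alpha(2r^{-2}-1)+4\alpha^2a/r\end{bmatrix}$$
is symmetric. Set $Q=P-Y$. It has the stated limit, which is positive definite.

The symmetric matrix $Y'=Y-A_{cl}^\top PA_{cl}=-K^\top PA_{cl}$ has upper left entry $r^2$ and determinant $\alpha(2-r^2)+O(\alpha^2)$. Hence $Y'\succ0$ for small $\alpha$. Since $\det K\to1$, we can set $R=K^{-\top}Y'K^{-1}\succ0$. Then
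$$RK+PA_{cl}=0,\qquad P=Q+K^\top RK+A_{cl}^\top PA_{cl}.$$
These are the Riccati equations, and $A_{cl}$ is Schur because $A_{cl}^2=-\alpha I$.

Finally, $Y'\to\operatorname{diag}(r^2,0)$, and the first row of $K^{-1}$ tends to $-(r^{-1},r^{-2})$. Thus $R_{11}\to1$ and $R_{12}\to1/r$, which gives the limit of $s$. ∎

Impose chance constraints of level $\varepsilon$ on $\pm[x]_1$, with bounds chosen so that $Hz\le\eta_1$ reads $|[z]_1|\le L$. Let the input set $\mathbb U$ be given by
$$|[u]_1|\le\bar u,\qquad r|[u]_2|\le M+(1-r)d.$$
Note that $r[K]_2=(r,-1)$. Put
$$\rho=\frac{1+\alpha M}{1-\alpha},\qquad\phi=d\,\frac{1-r}{1+r},\qquad\mathbb X_f=\square(\phi,M+\phi).$$
Then $\mathbb X_\infty=\square(\rho,M+\rho)$ and $A_{cl}\mathbb X_\infty=\square(\rho-1,\rho)$.

Letting first $\alpha\to0$ and then $r\to0$ gives $\rho\to1$, $\phi\to d$ and $s\to\infty$. Since $L-\gamma+1=d-t$, we can arrange
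$$\alpha L+\rho<\phi,\qquad L-\gamma+\rho\le\phi,\qquad r(L+1+d)\le\gamma,\qquad s(L-1-d)\ge L+\alpha(M+d).\tag{11}$$

Let $\Omega=\square(L+1,M+d)$, which contains $\mathbb X_f$. Take $\bar u$ to be at least $|[Kx]_1|$ and $L+|[Ax]_1|$ for all $x\in\Omega$. The inequality $\rho<\phi$ gives Assumption 2(a) and $\alpha(M+\phi)+1<\phi$. Together with $r\phi+M+\phi=M+(1-r)d$, this proves (2).

**Lemma 5 (Online Problem).** Let $T\ge2$ and let $\theta\ge\theta^{\rm ref}$ be admissible. Then $\mathbb Z_*=\square(L,d)$ and
$$C^\infty=\{x\mid Ax+u\in\square(L,d)\text{ for some }u\in\mathbb U\}.$$
The nominal successor chosen by (5) minimizes $\|z-A_{cl}x\|_S^2$ subject to $z\in\square(L,d)$ and $z-Ax\in\mathbb U$.

*Proof.* We first claim that any plan with $v_0\in\mathbb U$, $z_1\in\square(L,d)$ and $c_1=\dots=c_{T-1}=0$ satisfies (3).

For $l\ge2$ we have $z_l\in\square(\alpha L,L)$. By (11),
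$$z_l\oplus B_w\mathbb W_f\oplus A_{cl}\mathbb X_\infty\subseteq\square(\alpha L+\rho,\ L+M-\gamma+\rho)\subseteq\mathbb X_f.$$
By (2) and (7), the terminal constraint and the input constraints at steps $l\ge2$ hold. The state bounds at these steps are at least $L+1-\rho\ge\alpha L$, so they hold too.

At step 1, the state constraint is immediate. For the inputs, (7) requires $K(z_1\oplus B_w\mathbb W_f)\subseteq\mathbb U$. For the first input this follows from the choice of $\bar u$. For the second it follows from
$$r(L+1)+d+M-\gamma\le M+(1-r)d.$$
The claim is proved.

Next let $x\in\Omega$. The bounds on $[u]_2$ allow $[x]_2/r+[u]_2$ to be placed in $[-d,d]$, and those on $[u]_1$ allow any $[z_1]_1\in[-L,L]$. Since $\Omega=\square(L,d)\oplus B_w\mathbb W$, the claim shows that $\Omega$ is robust control invariant. Hence $\Omega\subseteq C^\infty$.

Conversely, $C^\infty$ is bounded, because $A$ is invertible and (3) bounds $z_T$ and all $v_l$. Let $y$ be the supremum of $|[x]_2|$ on $C^\infty$. Invariance requires
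$$\frac{y-M-(1-r)d}{r}+M\le y,$$
that is, $y\le M+d$. Therefore $\mathbb Z_*=\square(L,d)$.

Every feasible plan in (5) thus has $v_0\in\mathbb U$ and $z_1\in\square(L,d)$. By the claim, every such first step can be completed at no further cost. Since $c_0=z_1-A_{cl}x$, the remaining assertions follow. ∎

*Proof (Theorem 2).* By Lemma 5, $C^\infty$ is a polytope and $\kappa=\max\{L/2,\ d/(2M)\}=\bar\kappa$. This proves 1.

For 2, let
$$\mathbb S=[L-1,L+1]\times[-M-d,M+d]\subseteq\Omega.$$
It is disjoint from $\mathbb X_f$, since $\phi<d<L-1$. For $x\in\mathbb S$, the bound on the first input is redundant in Lemma 5. Let $z$ be the minimizer. Minimizing over the first coordinate with the second held fixed shows that $[z]_1$ is the projection onto $[-L,L]$ of
$$s([x]_1-[z]_2)-\alpha[x]_2\ \ge\ s(L-1-d)-\alpha(M+d)\ \ge\ L.$$
Hence $[z]_1=L$, and $x^+\in\mathbb S$ for every disturbance. The shifted candidate is $\mathbf c^+=0$. Its nominal successor $A_{cl}x^+$ has second coordinate $[x^+]_1>d$ and so lies outside $\mathbb Z_*$.

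For 3, consider a row with vector $f$. By (6) and $A_{cl}^2=-\alpha I$, its relaxation $\Delta=\theta^{\rm ref}-\theta^0$ satisfies
$$\Delta\le\gamma\sum_{j\ge0}\big|[fA_{cl}^j]_2\big|=\gamma\,\frac{|[f]_2|+\alpha|[f]_1|}{1-\alpha}.$$
Its robust bound $\theta^0$ is at least $L+1-\rho$ for state rows and at least $b-\sigma_{\mathbb X_\infty}(f)$ otherwise. These estimates do not depend on $T$. We apply them to the ratio $\Delta/(\theta^0+\Delta)$, letting first $\alpha\to0$ and then $r\to0$.

- For the rows $f=\pm(r,-1)$ and $f=\pm(0,1)$, the estimates of $\Delta$ and $\theta^0$ tend to $\gamma$ and $d-1$. The resulting bound on the ratio tends to $\gamma/(d-1+\gamma)=(2+2t)/(L+t)$.
- For the state and terminal rows $f=\pm(1,0)$, the bound tends to zero.
- For the rows of the first input, the ratio is made arbitrarily small by increasing $\bar u$ last.

By (10), the parameters can be chosen so that $\beta\le\bar\beta$. ∎

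The loss of performance is unbounded, however small the relaxation.

**Corollary 1.** Fix the distribution and levels of Theorem 2, any $\bar\beta\in(0,1]$, and any $\Lambda>0$. There are a design satisfying Assumption 2, with $\theta=\theta^{\rm ref}$ and $\beta\le\bar\beta$, and a state $x_0$ such that
$$\|x_k\|_Q^2\ge\Lambda\,\mathbb E\|B_ww\|_P^2\qquad\text{for all }k\text{ and all disturbances}.$$
From the same $x_0$, the scheme with the robust tightening is feasible and reaches $\mathbb X_f$ almost surely.

*Proof.* Fix $\omega$, and take $r,\alpha$ so small that $Q\succeq I/2$ and $P\preceq3I$. On $\mathbb S$ we have $\|x\|_Q^2\ge(L-1)^2/2$. On the other hand, $\mathbb E\|B_ww\|_P^2\le3(1+M^2)$ with $M\le4/(1-\omega)$. Choose $\bar\kappa$ large and $x_0=(L,0)$. The plan $v_0=-Ax_0$, $z_1=\dots=z_T=0$ lies in $\mathbb F(\theta^0)$, and Theorem 1 applies to $\theta^0$ with $\beta=0$. ∎

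**Remark 2.** The proof of Lemma 5 remains valid for any terminal set that satisfies (2) and contains $\square(\phi,M+\phi)$. The trap therefore persists with the maximal terminal set.

### C. Small Relaxations for a Fixed Plant

In Theorem 2 the plant depends on $\epsilon_f$. This is unavoidable, even when the disturbance does not act in all directions and $\kappa=\infty$.

**Theorem 3 (Small Relaxations).** Fix the system, weights, constraints, $\mathbb X_f$ and $T$. Let Assumptions 1 and 2(a) hold, and let the feasible region for $\theta^0$ be bounded. There are $\beta^*>0$ and $N$ such that, for every admissible $\theta$ with $\beta\le\beta^*$:

1. The recursion (4) terminates, and $C^\infty=C^N$ is a polytope.
2. $\tau\le N$ for every $x_0\in C^\infty$ and every disturbance sequence.

*Proof.* We treat $\theta$ as a parameter. Projections and Pontryagin differences preserve polyhedra, so $\{(x,\theta)\mid x\in C^i(\theta)\}$ is a polyhedron for each $i$. For $i\ge1$, let $u^i(x,\theta)$ be the input obtained from (5) with $C^{i-1}(\theta)$ in place of $C^\infty$. It is defined for $x\in C^i(\theta)$ and is jointly Lipschitz in $(x,\theta)$.

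By Lemma 1, all sets $C^i(\theta^0)$ coincide and all $u^i(\cdot,\theta^0)$ equal the robust control law. By Lemma 2, this law satisfies (9) for every disturbance. Take $N$ from Lemma 3 applied to it.

Let $\beta\le1/2$ and $x_0\in C^N(\theta)$. The state $x_0'=(1-\beta)x_0$ lies in the bounded set $C^0(\theta^0)$. Hence $C^N(\theta)$ is bounded, and both $\|x_0-x_0'\|$ and $\|\theta-\theta^0\|$ are $O(\beta)$.

Apply $u^N,\dots,u^1$ in turn from $x_0$, and apply the robust law from $x_0'$, with the same disturbances. By Lipschitz continuity, $\|x_k-x_k'\|=O(\beta)$ for $k\le N$, uniformly in $x_0$ and in the disturbances. For small $\beta$ this difference is below $\lambda/2$. Lemma 3 then gives $x_k\in\mathbb X_f$ for some $k\le N$.

The states visited before entry into $\mathbb X_f$, over all $x_0$ and all disturbances, form together with $\mathbb X_f$ a robust control invariant set. Thus $C^N(\theta)=C^\infty$, which proves 1. The SMPC law is therefore $u^{N+1}(\cdot,\theta)$. The same comparison, with this law at every step, proves 2. ∎

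**Corollary 2.** Under the hypotheses of Theorem 3, there is $\epsilon^*>0$ such that its conclusions hold for $\theta^{\rm ref}$, for every $\epsilon_f<\epsilon^*$ and every choice of $\mathbb W_f$.

*Proof.* By Assumption 2(a), $\mathbb X_\infty\subseteq\chi\mathbb X_f$ for some $\chi<1$. By (2), every row satisfies $\sum_{j=i_0}^{l-1}s_j\le\chi(b-q_{i_0})$. If $(1-\delta)\mathbb W\subseteq\mathbb W_f$, then $s_j-s_j^f\le\delta s_j$, and (6) gives
$$\beta\le\frac{\delta\chi}{1-\chi+\delta\chi}.$$
Fix $\delta\in(0,1)$ such that the right-hand side is at most $\beta^*$.

Suppose $(1-\delta)\mathbb W\not\subseteq\mathbb W_f$. Separation gives a unit vector $f^\top$ in the span of $\mathbb W$ with
$$\epsilon_f\ge\mathbb P\{fw>(1-\delta)\sigma_{\mathbb W}(f)\}.$$
The right-hand side is positive by Assumption 1 and lower semicontinuous in $f$. Its minimum over these unit vectors serves as $\epsilon^*$. ∎

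### D. Discussion: Exact Tests for Stability

Theorem 1 is sharp over all plants, but its condition is not necessary for an individual plant. We now show that no exact test exists once the boundedness in Assumption 2(b) is dropped.

We use the following result of [13]. Let $\operatorname{sat}$ denote componentwise projection onto $[-1,1]$. Given a rational square matrix $F$, it is undecidable whether $y_{k+1}=\operatorname{sat}(Fy_k)$ is globally asymptotically stable. Realizing this map as the solution of an MPC problem is the idea of [9]. The new point is that the first step constraint produces it despite the LQ-optimal terminal cost and the invariant terminal set.

**Theorem 4 (Undecidability).** Let $w$ be uniform on $[-1,1]$, let all levels equal a fixed rational $\epsilon_f\in(0,1)$, and let $\mathbb W_f=(1-\epsilon_f)\mathbb W$. For either $\theta^{\rm dir}$ or $\theta^{\rm ref}$, no algorithm decides from rational problem data, including $\mathbb X_f$ and $T$, whether the scheme is stabilizing. This holds even if $A$ is Schur, Assumption 2(a) holds, and $C^\infty$ is a polyhedron that the closed loop maps into a polytope.

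*Proof.* We may assume that $F$ is Schur, since this is decidable and necessary. Global asymptotic stability is then equivalent to convergence from every point of the unit cube. All norms in this proof are $\infty$-norms.

From a power of $F$ with norm at most $1/2$, compute a rational $\delta>0$ and a horizon $T\ge2$ such that
$$\delta\|F^j\|\le\epsilon_f\quad(j\ge0),\qquad\|F^j\|\le1\quad(j\ge T-2).$$
Write $x=(y,\xi,\psi)$ with scalar $\xi$, let $\mathbf 1$ be the vector of ones, and define
$$A_{cl}x=(Fy,\ 0,\ \delta y+\xi\mathbf 1),\qquad Bu=(u,0,0),\qquad B_ww=(0,w,0).$$
For $\nu>0$, let $P$ solve $P-A_{cl}^\top PA_{cl}=\nu I$, and set
$$R=I-B^\top PB,\quad K=-R^{-1}B^\top PA_{cl},\quad A=A_{cl}-BK,\quad Q=\nu I-K^\top RK.$$
Since $K=O(\nu)$, a search finds a rational $\nu$ for which $Q,R\succ0$ and $A$ is Schur. The Riccati equations hold by construction, and $S=I$.

Impose chance constraints $\pm[\psi]_i\le1+\delta$. Their tightened bounds equal $1+\delta$ at step 1 and are at least $\delta+\epsilon_f$ afterwards. Take
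$$\mathbb X_f=\{x\mid\|F^jy\|\le1\ (0\le j\le T),\ \ \|\delta y+\xi\mathbf 1\|\le1+\delta,\ \ \|\psi\|\le1+\delta\}.$$
This polytope is robust positively invariant. Its interior contains $\mathbb X_\infty=\{(0,\xi,\xi'\mathbf 1)\mid|\xi|,|\xi'|\le1\}$. Put
$$D=\{(y,0,\psi)\mid\|y\|\le1,\ \|\psi\|\le1+\delta\},\qquad\Omega=D\oplus B_w\mathbb W.$$
Choose a rational input box containing $K\mathbb X_f$, the sets $K(A_{cl}^jD\oplus\mathbb X_\infty)$ for $j\le T$, and all inputs that move a point of $\Omega$ nominally into $D$. Then (2) holds.

Let $z_1=(y',0,\psi')\in D$ and $c_1=\dots=c_{T-1}=0$. For $l\ge2$,
$$z_l=(F^{l-1}y',\ 0,\ \delta F^{l-2}y').$$
The state constraints hold by the choice of $\delta$, and $z_T\oplus\mathbb X_\infty\subseteq\mathbb X_f$ by the choice of $T$. So every admissible first step into $D$ can be completed at no further cost. From $\Omega$, such a step exists for every $y'$ in the unit cube. Hence $\Omega\subseteq C^\infty$.

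Conversely, every feasible state satisfies $\|\delta y+\xi\mathbf 1\|\le1+\delta$. The first step constraint therefore requires $\|\delta y'\pm\mathbf 1\|\le1+\delta$, that is, $\|y'\|\le1$. Thus every feasible plan has $z_1\in D$. It follows that $C^\infty$ is the polyhedron of states that can be moved nominally into $D$, and that $x_k\in\Omega$ for $k\ge1$.

On $\Omega$, problem (5) is the Euclidean projection of $Fy$ onto the cube, so $y_{k+1}=\operatorname{sat}(Fy_k)$. For $k\ge2$,
$$x_k=(y_k,\ w_{k-1},\ \delta y_{k-1}+w_{k-2}\mathbf 1).$$
This converges to $\mathbb X_\infty$ exactly when $y_k\to0$. The scheme is therefore stabilizing if and only if the saturated system is globally asymptotically stable. ∎

## V. Implementation and Numerical Example

### A. Enforcing the Threshold Offline

The number $\beta$ is read off from the tightened bounds. An upper bound on $\kappa$ often needs no invariant set computation. Suppose that
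$$\{z\mid Hz\le\eta_1\}\subseteq\bar\kappa\,B_w(\mathbb W-\mathbb W)$$
for some $\bar\kappa>1$. Before computing $C^\infty$, replace the chosen admissible $\theta$ by the componentwise minimum
$$\min\Big\{\theta,\ \frac{\bar\kappa}{\bar\kappa-1}\,\theta^0\Big\}.$$
The result is admissible and has $\beta\le1/\bar\kappa$. Under Assumptions 1 and 2, Theorem 1 then applies. The online problem keeps the form (5).

### B. Numerical Example

The trap in Section IV-B requires only $Q,R\succ0$, the inequalities (11) with $d<L-1$, and a large $\bar u$. The following instance can be checked by hand.

Let $w$ be uniform on $[-1,1]^2$. Take $\varepsilon=0.2$ and $\epsilon_u=\epsilon_f=0.05$, the levels used in the example of [1]. Choose
$$L=5,\quad d=2,\quad\gamma=5,\quad\omega=0.95,\quad M=100,\quad r=0.1,\quad\alpha=10^{-3}.$$
The formulas of Lemma 4 give, exactly,
$$A=\begin{bmatrix}10.1&-100.202\\0&10\end{bmatrix},\qquad B=I,\qquad B_w=\begin{bmatrix}1&0\\0&100\end{bmatrix},$$
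$$Q=\begin{bmatrix}0.99&0.1202\\0.1202&0.800596\end{bmatrix},\qquad R=\frac1{0.799}\begin{bmatrix}0.998&9.9999\\9.9999&100.19999\end{bmatrix}.$$
Both weights are positive definite. The constraints are
$$\mathbb P\{\pm[x_{k+1}]_1\le5.6\mid x_k\}\ge0.8,\qquad|[u]_1|\le11000,\qquad|[u]_2|\le1018.$$

Here $\rho\approx1.101$, $\phi\approx1.636$ and $s\approx3.883$. The four inequalities (11) read, after rounding,
$$1.106<1.636,\qquad1.101\le1.636,\qquad0.8\le5,\qquad7.77\ge5.102.$$
Every point of $\mathbb X_\infty$ has $|[x]_1|<1.11$. Yet from $x_0=(5,0)$, with either tightening of [1] and any $T\ge2$, the closed loop satisfies
$$[x_{k+1}]_1=5+[w_k]_1\qquad\text{for all }k\ge0.$$
The online problem is always feasible and all constraints are met, but the state stays at its upper chance constraint forever.

## VI. Conclusions and Future Work

A first step constraint secures feasibility under any admissible relaxation of the tightening, but it does not always preserve stability. Under Assumptions 1 and 2, the condition $\beta\kappa\le1$ guarantees stability and the LQ-optimal average cost, and planar examples show that the threshold cannot be raised. The parameter $\epsilon_f$ is harmless when it is small enough for the given plant, but no positive value works for all plants.

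The counterexamples are worst-case constructions with two inputs and strongly unequal input weights. We do not know whether a larger threshold holds for single-input systems or for weights of bounded condition number. It also remains open whether stability is decidable when the feasible region is compact and the disturbance acts in all directions.
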